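# Distribution Learning of a Random Spatial Field with Zero, One or Two Location Fixes per Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

Pai and Kumar showed that a mobile sensor which never knows its position can learn the distribution of a random field along a path. We determine the limit of this approach and ask: *how many location fixes must be bought to go beyond it?* The field is bounded and Lipschitz, has bounded marginal densities, and does not change during a trial. The samples lie on a renewal process with known rate $n$ and an unknown bounded gap law, and this process may depend on the field.

Without fixes, the optimal error in the distribution function has order $\sqrt{\log n/n}$, however many trials are made. For accuracies $\varepsilon$ between the orders $\log n/n$ and $\sqrt{\log n/n}$, the optimal total number of fixes has order $\log n/(n\varepsilon^3)$. In this range, two fixes per trial need only order $\varepsilon^{-2}$ trials, the same as locating every sample. One fix per trial needs at least order $n^{-3/2}\varepsilon^{-4}$ trials, which is larger once $\varepsilon\ll n^{-3/4}$. The lower bounds allow adaptive fixes chosen after all readings are seen. Fields independent of the sampling locations are also treated.

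## 1 Introduction

Satellite positioning costs a mobile sensor energy and hardware. This led Pai and Kumar [2019] to study a sensor that crosses a path $N$ times and records about $n$ readings per trial, without their locations. They estimate the cumulative distribution function (CDF) of the field at each point. After optimization, their error bound is $\mathcal O(n^{-1/3})$ as $N\to\infty$.

A lower bound for this problem says when location information becomes unavoidable. It is then useful to know how much is needed. Call the exact location of one sample a *fix*. Our question is: *how many fixes, in total and per trial, are needed to learn the CDF along the whole path to accuracy $\varepsilon$?*

Put $\rho=\sqrt{\log n/n}$. We use the assumptions of Pai and Kumar, with $n$ known and the field unchanged during a trial. These assumptions allow the field and the sensor's motion to be dependent. For $\rho^2\lesssim\varepsilon\lesssim\rho$ we prove the following.

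1. With **no fixes**, the best error has order $\rho$, and the Pai–Kumar estimator attains it.
2. With **one fix per trial**, order $\varepsilon^{-2}+n^{-3/2}\varepsilon^{-4}$ trials are necessary. This many suffice up to a factor $\log^{3/2}n$.
3. With **two fixes per trial**, order $\varepsilon^{-2}$ trials suffice. Locating every sample does no better.
4. The optimal **total number of fixes** has order $\log n/(n\varepsilon^3)$, even when trials are free.

We also consider fields independent of the motion, for $n^{-1+\delta}\le\varepsilon\le n^{-1/2-\delta}$ with fixed $\delta>0$. With polynomially many trials, the optimal total is then of order $1/(n\varepsilon^3)$. Moreover, one fix per trial needs only $\mathcal O(\varepsilon^{-2}\log^2n)$ trials. The polynomial advantage of the second fix is therefore caused by dependence.

*State of the art:* The location-unaware renewal model is due to Kumar [2017]. Pai [2023] states the improved bound $\mathcal O(n^{-1/2}+N^{-1/2})$ for the Pai–Kumar estimator. Its key step bounds $\mathbb P(x<X(s)\le x+Z)$ by a multiple of $\mathbb EZ$, where $Z$ is a function of the location error. This step is valid under independence, and Theorem 2 shows that the bound needs some such additional assumption. Neither distribution-learning paper gives a lower bound or considers fixes. Dependence between a field and its sampling locations is called preferential sampling [Diggle et al., 2010].

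Our telescoping estimators use the multilevel Monte Carlo idea [Heinrich, 2001, Giles, 2008], which Giles et al. [2015] applied to CDFs. Evaluating one randomly selected term is as in Rhee and Glynn [2015]. Hiding a perturbation by moment-matched shifts, as in Appendix A, is related to the deletion-channel lower bound of Ban et al. [2019].

## 2 Sensing model, field properties and location fixes

Fix $\lambda>1$, $\alpha,b>0$ and $L>1/(2b)$. Positive constants $c,C$ depend only on these parameters and may change between occurrences. The integer $n$ is known and sufficiently large.

A *model* is a joint law of a field $X$ on $[0,1]$ and gaps $\theta_1,\theta_2,\ldots$ with the following properties.

- The gaps are i.i.d., with $0<\theta_k\le\lambda/n$ and $\mathbb E\theta_k=1/n$.
- The field satisfies $|X(s)|\le b$ and $|X(s)-X(s')|\le\alpha|s-s'|$. Each $X(s)$ has a density bounded by $L$.

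Let $S_k=\theta_1+\dots+\theta_k$, with $S_0=0$, and let $M=\max\{k:S_k\le1\}$. A trial yields the readings $X(S_1),\ldots,X(S_M)$. The target is $F_s(x)=\mathbb P(X(s)\le x)$. Pai and Kumar also allow the field to vary during a trial. Our lower bounds cover that larger class, but our algorithms use the restriction.

A *scheme* sees the readings of $N$ independent trials. It may then request, adaptively and with randomization, the locations of at most $G$ samples. Finally it outputs $\hat F_s(x)$ for all $(s,x)$. It is *$\varepsilon$-accurate* if in every model

$$\sup_{s,x}\mathbb E|\hat F_s(x)-F_s(x)|\le\varepsilon .$$

Our algorithms choose the indices of their fixes before each trial. If a chosen index exceeds $M$, that fix is skipped.

We use Le Cam's two-point bound and Pinsker's inequality [Tsybakov, 2009] in the following form. The *transcript* is everything the scheme sees.

**(LC)** If two models have CDFs differing by more than $4\varepsilon$ at some $(s,x)$, then the transcript laws of an $\varepsilon$-accurate scheme are more than $1/2$ apart, both in total variation and in Kullback–Leibler (KL) divergence.

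For small $\varepsilon$, even a scheme that knows every location needs

$$N\ge c\varepsilon^{-2}\quad\text{and}\quad\varepsilon\ge c/n. \tag{1}$$

For the first inequality, apply (LC) to spatially constant fields with densities $(1\pm5\varepsilon\operatorname{sgn}x)/(2b)$ on $[-b,b]$. Their KL divergence is $\mathcal O(\varepsilon^2)$ per trial. For the second, take $\theta_k=1/n$ and $A$ uniform on $[-b,-b+1/L]$. The fields $A$ and $A+\alpha\operatorname{dist}(s,\mathbb Z/n)$ give identical data.

## 3 Distribution-learning algorithms with few fixes

Fix $(s,x)$ and let $J=\max\{k:S_k\le s\}$. Put $Y(k)=1\{X(S_k)\le x\}$ for $1\le k\le M$, and extend $Y$ to all integers by repeating its first and last values. A fix at $k$ gives the following estimate of $J$:

$$\hat J_k=\begin{cases}k+\lfloor n(s-S_k)\rfloor,&0\le k\le M,\\ M+\lfloor n(s-1)\rfloor,&k>M.\end{cases}$$

No fix is needed when $k=0$ or $k>M$. Let $\mathcal G$ be the event that

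$$|n(S_k-S_j)-(k-j)|\le2\lambda\sqrt{(k-j)\log n}\quad\text{for all }0\le j<k\le4n. \tag{2}$$

Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le n^{-5}$. The contribution of $\mathcal G^c$ to every bias and second moment below is therefore negligible.

**Lemma 1.** *On $\mathcal G$ we have $|M-n|\le Cn\rho$ and, for all $k\ge0$,*

$$|\hat J_k-J|\le C\sqrt{(1+|k-J|)\log n}. \tag{3}$$

*For $u\ge1$, the event $B(u)=\{|X(s)-x|\le2\alpha\lambda u/n\}$ has probability at most $Cu/n$. Outside this event, $Y(k)=1\{X(s)\le x\}$ whenever $|k-J|\le u$.*

*Proof.* Both $s-S_J$ and $1-S_M$ lie in $[0,\lambda/n]$. Applying (2) from $0$ gives the bound on $M$. Applying it between $J$ and $\min(k,M)$ gives (3). If $|k-J|\le u$, the sample defining $Y(k)$ lies within $2\lambda u/n$ of $s$. The Lipschitz and density bounds give the remaining claims. $\square$

By (3), there is an integer constant $K\ge3$ such that, on $\mathcal G$,

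$$|\hat J_k-J|\le\tfrac12|a-J|+(K-3)d\qquad(d\ge\log n,\ \ a\le k\le a+2d). \tag{4}$$

Call $a$ *far* if $|a-J|\ge4Kd$, and *near* otherwise. For far $a$, all these $\hat J_k$ lie on the same side of $a$ as $J$, at distance at least $Kd$ from $a$. For near $a$, they lie within $C\sqrt{d\log n}$ of $J$.

Two elementary observations will be used.

*Clipping.* To clip an integer to an interval is to replace it by the nearest point of the interval. If two integers have different clipped values, both clipped values lie between the original integers.

*Sampling one term.* Suppose each of the statistics $V_1,\ldots,V_m$ needs only $q$ fixes, at indices that do not depend on $(s,x)$. In each of $N'$ trials, choose $t$ uniformly and compute $mV_t$. The average uses $q$ fixes per trial and is unbiased for $\mathbb E\sum_tV_t$. Its variance is at most

$$\frac m{N'}\,\mathbb E\sum_tV_t^2. \tag{5}$$

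**Theorem 1.** *(a) The Pai–Kumar estimator, which averages $Y(\lfloor(M-1)s\rfloor+1)$ over the trials, is $(C\rho+N^{-1/2})$-accurate.*

*For $C\rho^2\le\varepsilon\le\rho$, there are $\varepsilon$-accurate schemes using:*

*(b) at most one fix per trial, with $N\le C(\varepsilon^{-2}+\rho^3\varepsilon^{-4})$;*

*(c) at most two fixes per trial, with $N\le C\varepsilon^{-2}$ and $G\le C\rho^2\varepsilon^{-3}$.*

*Proof.* (a) On $\mathcal G$ the chosen index is within $Cn\rho$ of $J$. Lemma 1 bounds the bias by $C\rho$, and the variance is at most $1/N$.

For (b) and (c), it suffices to obtain error $C\varepsilon$ and rescale $\varepsilon$. Choose powers of two

$$D\in[2n,4n),\qquad d_0\in[n\varepsilon^2/\rho^2,\,2n\varepsilon^2/\rho^2).$$

Then $16\lambda^2\log n\le d_0<D$ and $\sqrt{d_0\log n}\asymp n\varepsilon$. Both schemes estimate $\mathbb EY(\hat J_0)$ from $\lceil\varepsilon^{-2}\rceil$ trials without fixes. They use further trials to correct its bias.

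(b) For $a=0,d_0,\ldots,D-d_0$, let $[z]_a$ denote $z$ clipped to $[a,a+d_0]$. The statistic

$$V_a=Y([\hat J_a]_a)-Y([\hat J_0]_a)$$

needs one fix. For integers $0\le z\le D$ we have $\sum_a\{Y([z]_a)-Y(a)\}=Y(z)-Y(0)$. Hence, on $\mathcal G$,

$$Y(\hat J_0)+\sum_aV_a-Y(J)=\sum_a\{Y([\hat J_a]_a)-Y([J]_a)\}.$$

Far terms on the right vanish. There are $\mathcal O(1)$ near terms, and they vanish outside $B(Cn\varepsilon)$. The bias is thus at most $C\varepsilon$.

On $\mathcal G$, the event $V_a\ne0$ requires that $|a-J|\le C(d_0+n\rho)$ and that $Y$ is nonconstant on $[a,a+d_0]$. It therefore implies

$$S_a\le1,\qquad|S_a-s|\le C(d_0/n+\rho),\qquad|X(S_a)-x|\le Cd_0/n.$$

Cover this range of locations by $C(1+n\rho/d_0)$ deterministic subintervals of $[0,1]$, each of length at most $d_0/n$. By (2), each contains at most three of the $S_a$. It contributes only if $|X-x|\le Cd_0/n$ at its left endpoint, which has probability at most $Cd_0/n$.

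Consequently $\mathbb E\sum_aV_a^2\le C(d_0/n+\rho)$. By (5), the variance is at most $C(1+\rho^3/\varepsilon^2)/N'$, which proves (b).

(c) For $d=d_0,2d_0,\ldots,D$, let $T_d=Y(\hat J_{d\lfloor J/d\rfloor})$. By Lemma 1, $T_{d_0}$ has bias at most $C\varepsilon$. On $\mathcal G$ we have $T_D=Y(\hat J_0)$. It remains to estimate $\mathbb E(T_d-T_{2d})$ for $d<D$.

Let $a$ range over the multiples of $2d$ in $[0,D)$, and put $a'=a+d$ and $a''=a+2d$. A fix at $k$ determines $I_k=1\{k\le J\}$. For $k\in\{a,a',a''\}$, let $Z_k$ be the value of $Y$ at $\hat J_k$ clipped to $[a-Kd,a+Kd]$.

If $I_{a'}\ne I_{a''}$, then (4) shows that clipping has no effect. Thus, on $\mathcal G$,

$$T_d-T_{2d}=\sum_a(I_{a'}-I_{a''})(Z_{a'}-Z_a).$$

Each summand involves three locations. However, it equals

$$I_{a'}(Z_{a'}-Z_a)+I_{a''}(Z_{a''}-Z_{a'})+I_{a''}(Z_a-Z_{a''}), \tag{6}$$

and each term of (6) needs only two. Take these $3D/(2d)$ terms as the $V_t$.

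For far $a$, the three clipped indices coincide, so each term vanishes separately. The $\mathcal O(1)$ near terms vanish outside $B(C\sqrt{d\log n})$. By (5), $N_d$ trials give variance at most $C\sqrt{\log n/d}\,/N_d$. Choose

$$N_d=\left\lceil\rho^2\varepsilon^{-3}(d_0/d)^{1/4}\right\rceil .$$

Since $\sqrt{\log n/d_0}\le\rho^2/\varepsilon$, the total variance is at most $C\varepsilon^2\sum_d(d_0/d)^{1/4}\le C\varepsilon^2$. Finally,

$$\sum_dN_d\le C\rho^2\varepsilon^{-3}\le C\varepsilon^{-2}.\qquad\square$$

## 4 Lower bounds for distribution-learning with fixes

The constructions share some notation. Put

$$\kappa=\min(\lambda-1,\tfrac12),\qquad\gamma=\min(\tfrac\alpha2,\tfrac b8),\qquad p=\min\left(\tfrac12,\tfrac{2bL-1}4\right).$$

The gaps are $\theta_k=(1+\kappa\xi_k)/n$, with independent fair signs $\xi_k$. Thus $1/(2n)\le\theta_k\le3/(2n)$. The scheme may know this law. Let $\tilde J$ be the piecewise linear function with $\tilde J(S_k)=k$. Its slope lies in $[2n/3,2n]$.

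In the reference model $P_0$, each trial has a status and a level $A$, drawn independently of the gaps.

- With probability $1-p$ the trial is *idle*. Then $A$ is uniform on $[-b,b]$ and $X\equiv A$.
- With probability $p$ it is *active*. Then $A$ is uniform on $[-b/2,b/2]$, and each proof specifies $X$.

The choice of $\gamma$ makes all fields below bounded by $b$ and $\alpha$-Lipschitz. The density bound holds whenever active trials contribute density at most $2p/b$. We reveal the status, $A$ and some further information for free, which can only help the scheme.

The first construction has many places where the CDF could be altered, and the readings give no indication of which was used.

**Theorem 2.** *Let $\rho^2\le\varepsilon\le c\rho$. For every $N$, an $\varepsilon$-accurate scheme needs*

$$G\ge c\,\frac{\log n}{n\varepsilon^3}.$$

*In particular, no scheme without fixes is $c\rho$-accurate.*

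*Proof.* Let $m=\lceil C_1n\varepsilon^2/\rho^2\rceil$, with $C_1\ge1$ chosen below. Taking $c$ small ensures $\log n\le m\le n/100$. In active trials, put

$$X(s)=A+\gamma\tilde J(s)/n.$$

For $1\le j\le n/(8m)$, let $u_j=4jm/n$ and $\tau_j=\min\{k:S_k\ge u_j\}$. Block $j$ consists of the $2m$ gaps following $\tau_j$. It ends before $u_j+4m/n$, so the blocks are disjoint. Pair gap $\tau_j+i$ with gap $\tau_j+m+i$, for $1\le i\le m$.

The *skeleton* of a trial consists of its status, $A$, all gaps outside the blocks, and all pair sums. It determines the readings and every location not strictly inside a block. The *interior* of block $j$ lists the signs of the first members of its $m_j$ unequal pairs. By the strong Markov property, under $P_0$ all interior signs are independent and fair given the skeleton.

*The alternatives.* There is an absolute $c_1\in(0,1)$ such that, with $t=c_1\sqrt{m\log n}$, a sum of at least $m/4$ fair signs reaches $t$ with probability at least $n^{-1/4}$. To see this, split the signs into $\lfloor(\log n)/20\rfloor$ nearly equal groups. By the Paley–Zygmund inequality, each group sum is at least half its standard deviation with probability at least $3/32$.

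Put $h=\gamma\kappa t/(15n)$ and $\pi=ph/b$. Choose $C_1$ so that $\pi>8\varepsilon$. For integers $0\le w<\lfloor b/(4h)\rfloor$, define

$$E_{jw}=\{\text{active},\ wh\le A+\gamma\tau_j/n<(w+1)h\}.$$

Given the gaps, this event has probability $\pi$.

If $m_j\ge m/4$, let $q_j$ be the likelihood ratio for conditioning the interior of block $j$ to have sum at least $t$. Otherwise let $q_j=1$. Define

$$\frac{dP_{jw}}{dP_0}=1+(q_j-1)\omega_{jw},\qquad\omega_{jw}=1_{E_{jw}}-\frac{\pi}{1-p}1_{\rm idle}.$$

This is nonnegative because $q_j\le n^{1/4}$ and $\pi\le C\rho$. The gaps retain their i.i.d. law because $\mathbb E_0[\omega_{jw}\mid\text{gaps}]=0$. The skeleton retains its law because $\mathbb E_0[q_j\mid\text{skeleton}]=1$.

Trials outside $E_{jw}$ contribute to the law of $X(s)$ exactly as under $P_0$. Trials in $E_{jw}$ contribute density at most $(p/b)\mathbb E_0q_j=p/b$. Hence $P_{jw}$ is a model.

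*Separation.* Set

$$s=u_j+(m+\kappa t/2)/n,\qquad x=(w+1)h+\gamma m/n,\qquad\Sigma=\sum_{i=1}^m\xi_{\tau_j+i}.$$

Condition on $E_{jw}$. Under $P_0$, Chebyshev's inequality gives $\Sigma\le t/3$ with probability $1-o(1)$. Then

$$\tilde J(s)-\tau_j-m\ge\tfrac23\left(\kappa t/6-\tfrac32\right)>\kappa t/15,$$

so $X(s)>x$.

Under $P_{jw}$, with probability $1-o(1)$ we have $m_j\ge m/4$ and the equal pairs contribute at least $-t/3$ to $\Sigma$. Then $\Sigma\ge2t/3$, so $\tilde J(s)<\tau_j+m$ and $X(s)<x$. The two CDFs therefore differ by at least $\pi/2>4\varepsilon$.

*Information.* Reveal all skeletons, and let a fix inside a block *open* its entire interior. Given the skeleton, $P_0$ and $P_{jw}$ differ only in the interior of block $j$, by at most $|\omega_{jw}|$ in total variation.

Couple the two runs with the same skeletons, other interiors and random choices. Draw each interior of block $j$ from a maximal coupling when it is first opened. The transcript distance is then at most

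$$\mathbb E_0\sum_{i=1}^N1\{\text{block $j$ of trial $i$ is opened}\}\,|\omega^{(i)}_{jw}|.$$

Since $\sum_w|\omega_{jw}|\le2$, these distances sum over $(j,w)$ to at most $2G$. There are at least $cn/(mh)\ge c\rho^2\varepsilon^{-3}$ alternatives. By (LC), each distance exceeds $1/2$. $\square$

The next construction correlates small oscillations of the field with the sensor's speed. A single fix measures a sum of order $n$ gaps, so it reveals little about any one oscillation.

**Theorem 3.** *Let $1/n\le\varepsilon\le c$. An $\varepsilon$-accurate scheme with at most one fix per trial needs*

$$N\ge c\left(\varepsilon^{-2}+n^{-3/2}\varepsilon^{-4}\right).$$

*Proof.* Let $m=\lceil C_1n^2\varepsilon^2\rceil$, with $C_1$ chosen below. If $m>\sqrt n/4$, the claim follows from (1). Assume otherwise.

A *block* $B$ now consists of the gaps with indices $a+1,\ldots,a+4m$. A *window* consists of $\lfloor\sqrt n/(4m)\rfloor$ consecutive blocks. Place $\lfloor\sqrt n/10\rfloor$ disjoint windows within the indices $[n/8,n/4]$. For each block define

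$$g_B(z)=(2m-|z-a-2m|)_+,\qquad\eta_i=\frac{\xi_{a+i}-\xi_{a+m+i}}2,\qquad\zeta_B=\operatorname{sgn}\sum_{i=1}^m\eta_i,$$

where $\operatorname{sgn}0=0$.

Let $h=\gamma m/n$. Call a trial *marked* if it is active and $A\in[0,h]$. This has probability $\pi=ph/b$. Unmarked trials have $X\equiv A$, and marked trials have

$$X(s)=A+\frac\gamma n\sum_B\sigma_B\,g_B(\tilde J(s)).$$

Under $P_0$, the $\sigma_B$ are independent fair signs, independent of everything else. Define $P_j$ by giving marked trials the likelihood ratio

$$\prod_{B\text{ in window }j}\left(1-\tfrac12\sigma_B\zeta_B\right) \tag{7}$$

and leaving other trials unchanged. Averaging over the $\sigma_B$ shows that the gaps keep their law. In marked trials, $A$ remains uniform and independent of the gaps and signs. Hence $P_j$ is a model.

*Separation.* We have

$$\mathbb E_jX(s)-\mathbb E_0X(s)=\frac{\pi\gamma}{2n}\sum_{B\text{ in window }j}\mathbb E_0f_B(s),\qquad f_B(s)=\mathbb E_0[-\zeta_Bg_B(\tilde J(s))\mid\mathcal F_B].$$

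Here $\mathcal F_B$ records the $m$ sums $\xi_{a+i}+\xi_{a+m+i}$ and all gaps outside these pairs.

Given $\mathcal F_B$, the nonzero $\eta_i$ are independent fair signs. Raising one moves some samples on the rising side of $g_B$ to the right, so it cannot increase $g_B(\tilde J(s))$. Increasing functions of independent signs are nonnegatively correlated [Harris, 1960], and $\zeta_B$ has conditional mean zero. Thus $f_B(s)\ge0$ for every $s$.

The integral of $g_B(\tilde J(s))$ is $\sum_k\theta_kg_B(k-\frac12)$. This equals an $\mathcal F_B$-measurable quantity minus $(\kappa m/n)\sum_i\eta_i$. Therefore

$$\int f_B(s)\,ds=\frac{\kappa m}n\,\mathbb E_0\Big[\big|\textstyle\sum_i\eta_i\big|\ \Big|\ \mathcal F_B\Big].$$

The event $|S_a-a/n|\le n^{-1/2}$ has probability at least $1/2$ and is independent of the block's gaps. On it, $f_B$ is supported in an interval $I$ of length $4/\sqrt n$ that depends only on the window. Since $f_B\ge0$ and $\mathbb E_0|\sum_i\eta_i|\ge c\sqrt m$,

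$$\frac1{|I|}\int_I\{\mathbb E_jX(s)-\mathbb E_0X(s)\}\,ds\ge c\sqrt n\cdot\frac\pi n\cdot\frac{\sqrt n}m\cdot\frac{m^{3/2}}n=\frac{c\pi\sqrt m}n.$$

Marked fields take values in $[-2h,3h]$. At some $(s,x)$ the CDFs therefore differ by at least $c\pi\sqrt m/(nh)\ge c\sqrt m/n$. Choose $C_1$ so that this exceeds $4\varepsilon$.

*Information.* Reveal $\mathcal H=(\text{status},A,(\sigma_B),M)$, which determines the readings. Put $n'=\lfloor n/2\rfloor$. Since $S_{n'}\le3/4$, permuting the first $n'$ gaps preserves $M$. Under $P_0$ these gaps are therefore exchangeable given $\mathcal H$.

Exchanging the members of all $m$ pairs of $B$ negates $\zeta_B$ and preserves every other $\zeta_{B'}$. It also preserves $S_k$ unless $a<k<a+2m$. Averaging (7) over these exchanges shows that $\mathcal H$ has the same law under $P_0$ and $P_j$.

The same averaging shows that the conditional laws of $S_k$ agree, unless the trial is marked and $a<k<a+2m$ for a block $B$ of window $j$. In that case their likelihood ratio is

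$$1-\tfrac12\sigma_BU,\qquad U=\mathbb E_0[\zeta_B\mid\mathcal H,S_k].$$

We bound $U$ by a symmetry argument in the spirit of Dembo et al. [2001]. Both $\{1,\ldots,k\}$ and $\{k+1,\ldots,n'\}$ have at least $n/8$ elements. Permutations within these sets produce $R=\lfloor n/(16m)\rfloor$ copies of $\zeta_B$ that involve disjoint sets of gaps.

Each copy has conditional mean $U$ given $(\mathcal H,S_k)$. Given only $\mathcal H$, the copies are orthogonal, because an exchange negates any one and preserves the rest. Jensen's inequality applied to their average gives

$$\mathbb E_0[U^2\mid\mathcal H]\le1/R.$$

Now use

$$-\log(1+v)\le-v+v^2\qquad(|v|\le\tfrac12). \tag{8}$$

Such a fix contributes at most $1/R$ to the KL divergence from $P_0$ to $P_j$, and nothing for the other windows. This holds for every $\mathcal H$ and $k$, so the chain rule applies to adaptive choices.

The divergences, summed over windows, are at most $N\pi/R\le CNm^2/n^2$. By (LC), this is at least $c\sqrt n$. Hence $N\ge cn^{5/2}/m^2\ge cn^{-3/2}\varepsilon^{-4}$. $\square$

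## 5 Fields independent of the sampling locations

Both constructions in Section 4 use dependence. Excluding it saves only a logarithmic factor in the total number of fixes, but removes the polynomial loss in Theorem 3. In this section and the appendices, constants may also depend on $\delta$.

**Theorem 4.** *Fix $0<\delta<1/4$ and let $n^{-1+\delta}\le\varepsilon\le n^{-1/2-\delta}$. Require $\varepsilon$-accuracy only in models where $X$ is independent of the gaps.*

*(a) Two fixes per trial suffice, with $N\le C\varepsilon^{-2}$ and $G\le C/(n\varepsilon^3)$.*

*(b) Every scheme with $N\le n^{1/\delta}$ needs $G\ge c/(n\varepsilon^3)$.*

*(c) One fix per trial suffices, with $N\le C\varepsilon^{-2}\log^2n$.*

*Proof.* Parts (b) and (c) are proved in Appendices A and B. For (a), put $K'=4K+2$ and

$$U_d=1+\max\{|\hat J_k-J|:k\ge0,\ |k-J|\le K'd\}.$$

In the proof of Theorem 1(c), $B(U_d)$ can replace $B(C\sqrt{d\log n})$ in both the bias and the variance.

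Let $\tau\ge0$ be the first index with $S_\tau\ge s-\lambda(K'd+1)/n$. This is a stopping time, and $\tau\le\max(0,J-K'd)$. On $\mathcal G$, for $d\ge\log n$, we also have $J-\tau\le Cd$. Thus

$$U_d1_{\mathcal G}\le C+2\max_{i\le Cd}|n(S_{\tau+i}-S_\tau)-i|.$$

Doob's inequality bounds its mean by $C\sqrt d$. Independence then gives $\mathbb P(B(U_d)\cap\mathcal G)\le C\sqrt d/n$.

The bias is now at most $C\sqrt{d_0}/n$, and level $d$ has variance at most $C/(\sqrt d\,N_d)$. Take $d_0\asymp n^2\varepsilon^2$ and $N_d=\lceil(n\varepsilon^3)^{-1}(d_0/d)^{1/4}\rceil$, and rescale $\varepsilon$ as before. $\square$

## 6 Conclusions

When the field may depend on the motion, the Pai–Kumar estimator already has the optimal error order $\sqrt{\log n/n}$. Below that level, and down to order $\log n/n$, the optimal number of fixes has order $\log n/(n\varepsilon^3)$. Two fixes per trial match full localization throughout this range, while one fix per trial does not once $\varepsilon\ll n^{-3/4}$.

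Our one-fix bounds differ by a factor $\log^{3/2}n$. Closing this gap, and extending the algorithms to fields that change during a trial, remain open.

## References

F. Ban, X. Chen, A. Freilich, R. A. Servedio and S. Sinha. Beyond trace reconstruction: Population recovery from the deletion channel. arXiv:1904.05532, 2019.

A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7, 2001.

P. J. Diggle, R. Menezes and T. Su. Geostatistical inference under preferential sampling. *J. R. Stat. Soc. C*, 59, 2010.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

M. B. Giles, T. Nagapetyan and K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertainty Quantification*, 3, 2015.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

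S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, 2001.

A. Kumar. On bandlimited field estimation from samples recorded by a location-unaware mobile sensor. *IEEE Trans. Inf. Theory*, 63, 2017.

M. Pai. On learning the distribution of a random spatial field in a location-unaware mobile sensing setup. arXiv:2311.02464, 2023.

M. Pai and A. Kumar. Distribution learning of a random spatial field with a location-unaware mobile sensor. In *NeurIPS*, 2019.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Proof of Theorem 4(b)

Use the gaps, statuses and levels of Section 4. Fix an integer $r\ge2$ with $2\delta(r-1)>1/\delta$. Put

$$\nu=\lceil C_1n\varepsilon\rceil,\qquad h=\kappa\nu/n,\qquad\ell=nh^2.$$

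Let $\Pi$ be an independent Poisson process of intensity $1/h$ on $(0,\infty)$. Under $P_0$, active trials have

$$X(s)=A+\gamma\,(h-\operatorname{dist}(s,\Pi))_+.$$

*The alternatives.* Define

$$\phi(u)=1\{\Pi\cap[u-h,u+h]=\emptyset\},\qquad\Psi_u=2^{-r-1}\sum_{i=0}^r(-1)^i\binom ri\phi(u+2hi).$$

Then $|\Psi_u|\le1/2$ and $\mathbb E_0\Psi_u=0$. For $u\in\ell\mathbb Z\cap[1/3,2/3]$ and integers $0\le w<\lfloor b/(2\gamma h)\rfloor$, set

$$E_w=\{\text{active},\ w\gamma h\le A<(w+1)\gamma h\},\qquad\frac{dP_{uw}}{dP_0}=1+1_{E_w}\Psi_u.$$

These are models with $X$ independent of the gaps. There are at least $c/(\ell h)\ge c/(n\varepsilon^3)$ of them.

*Separation.* Take $x=(w+1)\gamma h$. Under $P_0$, the variables $\phi(u+2hi)$ with $i\ge1$ are independent of $(1_{E_w},X(u))$. On $E_w$, the event $X(u)>x$ forces $\phi(u)=0$. The CDFs at $(u,x)$ therefore differ by

$$2^{-r-1}e^{-2}P_0(E_w,\ X(u)>x)\ge ch.$$

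Choose $C_1$ so that this exceeds $4\varepsilon$.

*Information.* Let $\mathcal T$ be the transcript, including the statuses, levels and the scheme's random choices. Given $\mathcal T$, the trials are independent under $P_0$, each conditioned only on its own revealed values.

With $\psi_u^{(i)}=\mathbb E_0[\Psi_u^{(i)}\mid\mathcal T]$, the transcript likelihood ratio is $\prod_i(1+1_{E_w}^{(i)}\psi_u^{(i)})$. By (8), the transcript divergences satisfy

$$\sum_{u,w}\mathrm{KL}(P_0\|P_{uw})\le\sum_{i,u}\mathbb E_0(\psi_u^{(i)})^2. \tag{9}$$

Consider one trial. Let $\Lambda_u$ be the distance from $u$ to the set consisting of $0$, $1$ and the locations of its fixes. We construct an event $\mathcal G_1$ with $P_0(\mathcal G_1^c)\le n^{-1-1/\delta}$ such that

$$|\psi_u|\le C\min(1,\ell/\Lambda_u)^{r/2}+P_0(\mathcal G_1^c\mid\mathcal T). \tag{10}$$

Encode the gaps and $\Pi$ as i.i.d. *cells*. Cell $k$ consists of $\theta_k$ and the points of $\Pi\cap(S_{k-1},S_k]$, measured from $S_{k-1}$. Call it *quiet* if $[S_{k-1},S_k]$ is at distance more than $h$ from $\Pi$. Call a pair of cells *free* if both are quiet and their lengths differ.

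Exchanging a free pair preserves the set of quiet indices and the field value at every sample. Indeed, the cells meeting the $h$-neighbourhood of a Poisson point move rigidly with that point. For disjoint index pairs, the operations "exchange if free" are thus commuting involutions that preserve $P_0$.

Let $\mathcal G_1$ require (2), with a sufficiently large constant in place of $2\lambda$. Let it also require that, for all integers $k\le2n$ and $n\ell/200\le l<k/11$, at least $cl$ of the pairs

$$(k-10l-i,\ k+10l+i),\qquad1\le i\le l, \tag{11}$$

are free.

Each pair is free with probability bounded below by a constant. This event depends only on cells within $2nh+1$ of its two indices. Split $i$ into residue classes modulo $\lceil5nh\rceil$. Each class contains at least $cl/(nh)\ge cn^\delta$ independent events. Hoeffding's inequality and a union bound give the required probability for $\mathcal G_1$.

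Inequality (10) is trivial if $\Lambda_u\le\ell$. Otherwise put $l=\lfloor n\Lambda_u/100\rfloor$. Let $k$ be the estimate $\hat J$ for $s=u$ computed from the nearest fix or endpoint. Both $k$ and $l$ are determined by $\mathcal T$.

On $\mathcal G_1$, (3) gives $|S_k-u|\le l/n$. The cells in (11) then lie within $18l/n<\Lambda_u$ of $u$. Exchanging their free pairs therefore preserves $M$, the readings and all fixes.

The stretch between the two groups of cells contains $[u-4l/n,u+4l/n]$. The exchanges translate it by at most $l/n$. Since $(2r+1)h\le l/n$, it always contains the intervals that define $\Psi_u$.

Now condition further on an orbit of these exchanges that meets $\mathcal G_1$ at the given transcript. There are $l'\ge cl$ free pairs, and their orientations are independent and fair. Up to an additive constant, the translation is $(2\kappa/n)Z$, where $Z$ has the law $\beta_{l'}=\operatorname{Bin}(l',1/2)$. Hence $\phi(u+2hi)=f(i\nu-Z)$ for a single function $f:\mathbb Z\to\{0,1\}$.

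Let $\mathsf T$ be the unit shift on sequences. Unimodality gives

$$\|(1-\mathsf T^\nu)\beta_j\|_1\le2\nu\max\beta_j\le2\nu/\sqrt j.$$

Write $\beta_{l'}$ as a convolution of $r$ nearly equal binomial laws. The orbit average of $\Psi_u$ is then at most, in absolute value,

$$\|(1-\mathsf T^\nu)^r\beta_{l'}\|_1\le\left(\frac{2\nu}{\sqrt{\lfloor l'/r\rfloor}}\right)^r\le C(\ell/\Lambda_u)^{r/2}.$$

All remaining configurations lie in $\mathcal G_1^c$. This proves (10).

The sites $u$ are spaced by $\ell$ and stay at distance at least $1/3$ from the endpoints. A trial with $G_i$ fixes therefore satisfies

$$\sum_u\min(1,\ell/\Lambda_u)^r\le C(G_i+\ell^{r-1}).$$

Since $\ell\le Cn^{-2\delta}$ and $N\le n^{1/\delta}$, the sum in (9) is at most $C(G+1)$. By (LC), it is at least $c/(n\varepsilon^3)$, which tends to infinity. This proves the claim. $\square$

## Appendix B: Proof of Theorem 4(c)

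Use $J$, $Y$, $D$ and $\mathcal G$ from Section 3. For $1\le k\le D$, put

$$z_k=n(s-S_k),\qquad\Delta_k=Y(k)-Y(k-1).$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let $d_0$ and $d_*$ be the least powers of two that are at least $\log n$ and $\log n+\sqrt{ns\log n}$, respectively. On $\mathcal G$, (3) gives $|J-ns|\le Cd_*$.

Define

$$W=Y(0)+\sum_k\chi(z_k/d_0)\Delta_k.$$

Summation by parts gives $0\le W\le1$. On $\mathcal G\setminus B(Cd_0)$ we have $W=1\{X(s)\le x\}$, so $W$ has bias $\mathcal O(\log n/n)$. Telescoping over powers of two gives

$$W=Y(0)+\sum_k\chi\Big(\frac{ns-k}{d_*}\Big)\Delta_k+\sum_{d_0\le d\le d_*}\sum_kg_{d,k}(z_k)\Delta_k,$$

where

$$g_{d,k}(z)=\begin{cases}\chi(z/d)-\chi(z/(2d)),&d<d_*,\\ \chi(z/d)-\chi((ns-k)/d),&d=d_*.\end{cases}$$

The first two terms need no fix, and their sum lies in $[0,1]$.

At level $d$, let $a$ be the multiple of $d$ with $a<k\le a+d$. Replace $z_k$ by $\hat z_k=z_a-(k-a)$, and group the terms as

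$$V_a=\sum_{a<k\le a+d}g_{d,k}(\hat z_k)\Delta_k.$$

Each $V_a$ needs one fix, and it vanishes if $a\ge M$.

*Variance.* The coefficients of $V_a$ have total variation at most $2$, so summation by parts gives $|V_a|\le C$. On $\mathcal G$, the quantities $g_{d,k}(z_k)$, $g'_{d,k}(z_k)$ and $g_{d,k}(\hat z_k)$ all vanish unless $|k-J|\le Cd$.

Thus only $\mathcal O(1)$ of the $V_a$ can be nonzero, and only on $B(Cd)$. By (5), $N'$ trials estimate this level with variance at most $C/N'$.

*Bias.* The function $s\mapsto F_s(x)$ is $L\alpha$-Lipschitz. We have $\Delta_1=0$. For $k\ge2$, independence gives

$$\mathbb E[\Delta_k\mid\text{gaps}]=1\{S_k\le1\}\,\big(F_{S_k}(x)-F_{S_{k-1}}(x)\big).$$

This is a function of $(S_{k-1},S_k)$ bounded by $C/n$.

Put $e_k=\hat z_k-z_k=n(S_k-S_a)-(k-a)$. On $\mathcal G$, Taylor's formula gives

$$g_{d,k}(\hat z_k)-g_{d,k}(z_k)=g'_{d,k}(z_k)e_k+\mathcal O(\log n/d),$$

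with zero remainder unless $|k-J|\le Cd$. The remainders therefore contribute $\mathcal O(\log n/n)$ to the bias.

In the expectation of the linear term, replace $e_k$ by its conditional mean. By exchangeability,

$$\mathbb E[e_k\mid S_{k-1},S_k]=n\theta_k-1+\frac{k-1-a}{k-1}\,(nS_{k-1}-k+1).$$

On $\mathcal G$, its absolute value is at most $C+Cd\min(1,\sqrt{\log n/k})$. For $|k-J|\le Cd$, this is $\mathcal O(\log n)$. Indeed, either $ns=\mathcal O(\log n)$ and $d=\mathcal O(\log n)$, or $k\ge ns/2$ and $d\le C\sqrt{k\log n}$. Since $|g'_{d,k}|\le C/d$, the linear terms also contribute $\mathcal O(\log n/n)$.

Assign $\lceil C\varepsilon^{-2}\log n\rceil$ trials to the part that needs no fix, and the same number to each power of two in $[d_0,D]$. This allocation does not depend on $(s,x)$. For a given $s$, use only the levels up to $d_*$. The total variance is at most $\varepsilon^2/4$, and the total bias is $\mathcal O(\log^2n/n)\le\varepsilon/2$. The number of trials is $\mathcal O(\varepsilon^{-2}\log^2n)$. $\square$
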